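# A short proof and a correction of the convergence theorem for a smoothing-type algorithm for inequalities over a symmetric cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Zhang proposed a smoothing Newton algorithm for the system $f(x)\preccurlyeq 0$, where the order is induced by a symmetric cone $K$ and $f$ is continuously differentiable and monotone. Their main theorem asserts that the iterates are bounded and that every accumulation point is a solution. We give a short proof of the second assertion under the original hypotheses. The first assertion is false, even for a strictly feasible affine system in the plane, so the theorem cannot be proved as stated. We prove boundedness under the additional assumption that $-K$ lies in the interior of the range of $f$, which holds in particular when $f$ is surjective. Surjectivity is also necessary if boundedness is required for all right-hand sides, parameters and starting points. The proofs use the spectral decomposition and one scalar recursion, and need no Peirce decomposition.

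**AMS subject classifications:** 90C33, 65K10.

**Keywords:** symmetric cone, Euclidean Jordan algebra, smoothing-type algorithm, monotone transformation, global convergence

## 1 Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with identity $e$, and let $K:=\{x\circ x:x\in V\}$ be its symmetric cone. Write $x\preccurlyeq 0$ when $-x\in K$. We are concerned with the system

$$f(x)\preccurlyeq 0. \tag{1.1}$$

Throughout the article, $f:V\to V$ is continuously differentiable and monotone, that is, $\langle f(x)-f(v),x-v\rangle\ge0$ for all $x,v\in V$.

Smoothing-type algorithms replace such a system by smooth equations containing a parameter $\mu$, which Newton's method drives to zero. The framework used here is due to Qi, Sun and Zhou [1]. It has been applied to inequalities over the nonnegative orthant (see [2–4]), and related methods exist for the second-order cone [5]. Lu and Zhang [6] treated general symmetric cones by means of the smoothing function

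$$\phi(\mu,y):=y+\sqrt{y^2+4\mu^2e}. \tag{1.2}$$

Their algorithm, recalled as Algorithm 3.1 below, generates points $z^k=(\mu_k,x^k,y^k)$. Their main result [6, Theorem 4.1] makes two assertions, with no further hypothesis on $f$:

**(A)** every accumulation point of $\{x^k\}$ solves (1.1);

**(B)** the sequence $\{z^k\}$ is bounded.

The proof in [6] first argues for (B), using Peirce decompositions, a growth lemma for monotone transformations and a case analysis of extreme eigenvalues. It then turns to (A).

The two assertions cannot both hold in general. Together they would imply that (1.1) always has a solution, and it has none when $f\equiv e$. The question is therefore *how much of the theorem is true, and how simply that part can be proved*. We obtain the following answers.

- Assertion (A) holds as stated, and its proof needs no growth estimate (Theorem 4.1).
- The residual always tends to zero, and $\{y^k\}$ always converges to some $y^*\in-K$. Assertion (B) holds if $y^*\in\operatorname{int}f(V)$ and fails if $y^*\notin f(V)$. In particular, it holds if $-K\subseteq\operatorname{int}f(V)$ (Theorem 4.2).
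- Assertion (B) holds for all systems $f(x)-b\preccurlyeq0$ with $b\in V$, all parameters and all starting points if and only if $f$ is surjective (Corollary 4.1).
- Neither strict feasibility nor strict monotonicity restores (B) (Section 5).

Several ingredients are borrowed. Lemma 3.1, the descent estimate in Theorem 3.1 and the plan of the proof of Theorem 4.1 go back to [1]. The invertibility argument in Theorem 3.1 is a shortened form of the one in [6]. Proposition 2.2 is the classical argument for local boundedness of monotone operators (see [7]), applied to the inverse of $f$. The additional ingredient is Lemma 4.1, which shows that all the $y^k$ share one Jordan frame and that their eigenvalues obey a maximum principle. We are not aware of an earlier statement of this lemma or of an earlier correction of (B).

Section 2 collects the background. Section 3 states the algorithm and shows that it is well defined. Section 4 contains the convergence proofs, Section 5 the counterexamples, and Section 6 some closing remarks.

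## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

The product $\circ$ is bilinear and commutative, and $\langle x\circ y,v\rangle=\langle x,y\circ v\rangle$. Put $\mathcal L_xy:=x\circ y$. A Jordan frame $\{c_1,\dots,c_r\}$ consists of primitive idempotents with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_ic_i=e$. Its members are nonzero and mutually orthogonal, so $\|\sum_it_ic_i\|\le\|e\|\max_i|t_i|$.

We use two standard facts [8, Theorems III.1.2 and III.2.1, Proposition III.2.2].

**(J1)** Every $y\in V$ can be written as $y=\sum_it_ic_i$ for some Jordan frame and some real numbers $t_i$, the eigenvalues of $y$.

**(J2)** $K$ is a closed convex cone. An element lies in $K$ (respectively, $\operatorname{int}K$) if and only if its eigenvalues are nonnegative (respectively, positive). If $a\in\operatorname{int}K$, then $\mathcal L_a$ is positive definite.

### 2.2 Basic results

For $\mu>0$ and $y=\sum_it_ic_i$, put

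$$w=w(\mu,y):=\sqrt{y^2+4\mu^2e}=\sum_is_ic_i,\qquad s_i:=\sqrt{t_i^2+4\mu^2},\qquad a:=(1+\mu)w+y. \tag{2.1}$$

Since $s_i>|t_i|$, both $w$ and $a$ lie in $\operatorname{int}K$.

**Proposition 2.1** *The transformation $w$ is continuously differentiable for $\mu>0$, and $Dw(\mu,y)(h,v)=\mathcal L_w^{-1}(4\mu he+y\circ v)$.*

**Proof.** By (J1) and (J2), squaring maps $\operatorname{int}K$ onto itself. It is injective there, because $u^2=v^2$ means $\mathcal L_{u+v}(u-v)=0$. Its derivative $2\mathcal L_u$ is invertible, so the square root is continuously differentiable on $\operatorname{int}K$ by the inverse function theorem. Differentiating $w^2=y^2+4\mu^2e$ gives the formula. ∎

**Proposition 2.2** *Let $f$ be monotone, let $0\le\mu_k\to0$, and let $f(x^k)+\mu_kx^k\to u$. If $\{x^k\}$ is unbounded, then there is a unit vector $d$ such that $\langle f(v),d\rangle\le\langle u,d\rangle$ for all $v\in V$.*

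**Proof.** Pass to a subsequence with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. For each $v\in V$, monotonicity gives

$$\langle f(x^k)+\mu_kx^k-f(v)-\mu_kv,\;x^k-v\rangle\ge0.$$

Divide by $\|x^k\|$ and let $k\to\infty$. ∎

## 3 A smoothing Newton algorithm

On the open set $\Omega:=\{z=(\mu,x,y)\in\mathbb R\times V\times V:\mu>0\}$, define

$$H(z):=\begin{pmatrix}\mu\\ y-f(x)-\mu x\\ \phi(\mu,y)+\mu y\end{pmatrix},\qquad \Psi(z):=\|H(z)\|^2. \tag{3.1}$$

The third component is $H_3(z)=(1+\mu)y+w$. By Proposition 2.1, $H$ is continuously differentiable on $\Omega$, and

$$DH(z)(h,u,v)=\begin{pmatrix}h\\ v-(Df(x)+\mu I)u-hx\\ hy+\mathcal L_w^{-1}(a\circ v+4\mu he)\end{pmatrix}. \tag{3.2}$$

Fix $\bar\mu>0$ and $\gamma\in(0,1)$ with $\kappa:=1-\gamma\bar\mu>0$. Put $\nu(z):=\gamma\bar\mu\min\{1,\Psi(z)\}$, which is $\bar\mu\beta(z)$ in the notation of [6].

**Algorithm 3.1** (Lu and Zhang [6])

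**Step 0** Take $\delta\in(0,1)$, $\sigma\in(0,\frac12)$ and any $x^0,y^0\in V$. Put $\mu_0:=\bar\mu$, $z^0:=(\mu_0,x^0,y^0)$ and $k:=0$.

**Step 1** Stop if $H(z^k)=0$.

**Step 2** With $z=z^k$, find $\Delta z=(\Delta\mu,\Delta x,\Delta y)$ from

$$H(z)+DH(z)\Delta z=(\nu(z),0,0). \tag{3.3}$$

**Step 3** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which

$$\Psi(z+\lambda\Delta z)\le(1-2\sigma\kappa\lambda)\Psi(z). \tag{3.4}$$

**Step 4** Put $z^{k+1}:=z^k+\lambda_k\Delta z$, increase $k$ by one, and return to Step 1.

**Theorem 3.1** *Let $f$ be continuously differentiable and monotone. Then Algorithm 3.1 is well defined and generates an infinite sequence in $\Omega$. For each compact set $C\subset\Omega$, there is $\lambda_C>0$ such that $\lambda_k\ge\delta\lambda_C$ whenever $z^k\in C$.*

**Proof.** Let $z\in\Omega$. If (3.2) vanishes, then $h=0$. Next $v=0$, because $\mathcal L_a$ is invertible. Finally $u=0$, because monotonicity gives $\langle Df(x)u,u\rangle\ge0$. Hence (3.3) has a unique solution $\Delta z$, which depends continuously on $z$.

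Since $\Delta\mu=\nu(z)-\mu$ and $\nu(z)>0$, the point $z+\lambda\Delta z$ lies in $\Omega$ for all $\lambda\in[0,1]$. From $\mu\le\sqrt{\Psi(z)}$ we get $\mu\min\{1,\Psi(z)\}\le\Psi(z)$, and so (3.3) yields

$$D\Psi(z)\Delta z=-2\Psi(z)+2\mu\nu(z)\le-2\kappa\Psi(z).$$

The function

$$q(z,\lambda):=D\Psi(z+\lambda\Delta z)\Delta z+2\sigma\kappa\Psi(z)$$

is therefore continuous on $\Omega\times[0,1]$ and negative at $\lambda=0$. By compactness, it is negative on $C\times[0,\lambda_C]$ for some $\lambda_C\in(0,1]$. Integrating in $\lambda$ gives (3.4) for all $z\in C$ and $\lambda\in[0,\lambda_C]$.

Taking $C=\{z^k\}$ shows that Step 3 terminates, and a general $C$ gives the bound on $\lambda_k$. Step 1 never stops the algorithm, since $\mu_k>0$. ∎

**Lemma 3.1** *The sequences $\{\Psi(z^k)\}$ and $\{\mu_k\}$ are nonincreasing, and $\nu(z^k)\le\mu_k$ for all $k$. Consequently, either $\inf_k\mu_k>0$ or $H(z^k)\to0$.*

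**Proof.** By (3.4), $\Psi(z^k)$ is nonincreasing, and hence so is $\nu(z^k)$. We have $\nu(z^0)<\mu_0$. If $\nu(z^k)\le\mu_k$, then $\mu_{k+1}=(1-\lambda_k)\mu_k+\lambda_k\nu(z^k)$ satisfies

$$\nu(z^{k+1})\le\nu(z^k)\le\mu_{k+1}\le\mu_k.$$

The first statement follows by induction. If $\mu_k\to0$, then $\nu(z^k)\to0$, and so $\Psi(z^k)\to0$. ∎

## 4 Convergence of Algorithm 3.1

Let $\{z^k\}$ be generated by Algorithm 3.1, and put $u^k:=f(x^k)+\mu_kx^k$. By (3.1) and Lemma 3.1,

$$\|y^k-u^k\|\le\|H(z^k)\|\le\|H(z^0)\|. \tag{4.1}$$

We begin with assertion (A).

**Theorem 4.1** *Let $f$ be continuously differentiable and monotone, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $H(z^k)\to0$ and $f(x^*)\preccurlyeq0$.*

**Proof.** Let $x^k\to x^*$ along an infinite index set $N$. Along $N$, the sequence $\{u^k\}$ is bounded, and so is $\{y^k\}$ by (4.1).

Suppose that $\inf_k\mu_k>0$. Then the points $z^k$ with $k\in N$ lie in a compact set $C\subset\Omega$. By Theorem 3.1, each step with $k\in N$ multiplies $\Psi$ by at most $1-2\sigma\kappa\delta\lambda_C<1$, and no step increases $\Psi$. Thus $\mu_k^2\le\Psi(z^k)\to0$, a contradiction. Lemma 3.1 now gives $H(z^k)\to0$.

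Along $N$, we therefore have $y^k\to f(x^*)$ by (4.1), and

$$w(\mu_k,y^k)=H_3(z^k)-(1+\mu_k)y^k\to-f(x^*).$$

The left-hand side lies in the closed set $K$, so $-f(x^*)\in K$. ∎

To study (B), we solve the last row of the Newton equation explicitly.

**Lemma 4.1** *Let $y^0=\sum_it_i^0c_i$ be a spectral decomposition. Then every $y^k$ has the form $\sum_it_i^kc_i$ with the same Jordan frame. For each $i$, the sequence $m_i^k:=\max\{|t_i^k|,\sqrt{2\mu_k}\}$ is nonincreasing in $k$.*

**Proof.** Assume that $y^k=\sum_it_ic_i$. Drop the index $k$, write $\nu=\nu(z^k)$, and use the notation (2.1). Apply $\mathcal L_w$ to the last row of (3.3). With $\Delta\mu=\nu-\mu$ and $w^2=y^2+4\mu^2e$, this gives

$$a\circ\Delta y=-(1+\nu)\,w\circ y-y^2-4\mu\nu e.$$

Adding $a\circ y=(1+\mu)\,w\circ y+y^2$, we obtain

$$a\circ(y+\Delta y)=(\mu-\nu)\,w\circ y-4\mu\nu e.$$

Since $\mathcal L_a$ is invertible, it follows that $y+\Delta y=\sum_ip_ic_i$, where

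$$p_i=\frac{(\mu-\nu)s_it_i-4\mu\nu}{a_i},\qquad a_i:=(1+\mu)s_i+t_i.$$

The denominator satisfies $a_i\ge\mu s_i>0$ and

$$a_i^2=\big((1+\mu)t_i+s_i\big)^2+4\mu^2(2\mu+\mu^2)\ge8\mu^3.$$

Use the first bound for the first term of $p_i$ and the second bound for the second term. As $0<\nu\le\mu$, we get

$$|p_i|\le\Big(1-\frac\nu\mu\Big)|t_i|+\frac\nu\mu\sqrt{2\mu}\le m_i^k.$$

Thus $y^{k+1}$ has coordinates $t_i^{k+1}=(1-\lambda_k)t_i+\lambda_kp_i$ in the same frame, and $|t_i^{k+1}|\le m_i^k$. Since $\mu_{k+1}\le\mu_k$, we conclude that $m_i^{k+1}\le m_i^k$. ∎

Put

$$\rho:=\max\{\sqrt{2\bar\mu},\,|t_1^0|,\dots,|t_r^0|\}. \tag{4.2}$$

This number depends on $\bar\mu$ and $y^0$, but not on $f$.

**Theorem 4.2** *Let $f$ be continuously differentiable and monotone.*

*(i) We have $H(z^k)\to0$. The sequences $\{y^k\}$ and $\{f(x^k)+\mu_kx^k\}$ converge to a common limit $y^*$, whose eigenvalues lie in $[-\rho,0]$.*

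*(ii) If $y^*\in\operatorname{int}f(V)$, then $\{z^k\}$ is bounded. In particular, (A) and (B) both hold when $-K\subseteq\operatorname{int}f(V)$.*

*(iii) If $y^*\notin f(V)$, then $\|x^k\|\to\infty$.*

**Proof.** (i) By Lemma 4.1, $\{y^k\}$ is bounded, and so is $\{u^k\}$ by (4.1). Monotonicity gives $\mu_k\|x^k\|^2\le\langle u^k-f(0),x^k\rangle$, so $\{\mu_kx^k\}$ is bounded. If $\inf_k\mu_k>0$, then $\{x^k\}$ is bounded and Theorem 4.1 forces $\mu_k\to0$, which is absurd. Hence $H(z^k)\to0$ by Lemma 3.1.

Let $m_i:=\lim_km_i^k\in[0,\rho]$. Since $\mu_k\to0$, both $|t_i^k|$ and $s_i^k:=\sqrt{(t_i^k)^2+4\mu_k^2}$ tend to $m_i$. The coordinates $(1+\mu_k)t_i^k+s_i^k$ of $H_3(z^k)$ tend to zero, so $t_i^k\to-m_i$. Thus $y^k\to y^*:=-\sum_im_ic_i$, and $u^k\to y^*$ by (4.1).

(ii) If $\{x^k\}$ were unbounded, Proposition 2.2 would place $f(V)$ in a closed half-space with $y^*$ on its boundary. This is impossible when $y^*\in\operatorname{int}f(V)$. The sequences $\{\mu_k\}$ and $\{y^k\}$ are bounded by (i).

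(iii) By (i), any accumulation point $x^*$ of $\{x^k\}$ satisfies $f(x^*)=y^*$. So there is none when $y^*\notin f(V)$. ∎

Part (ii) covers every surjective $f$, such as $f(x)=Mx+q$ with $M$ positive semidefinite and nonsingular. The next result shows that, among hypotheses unaffected by adding a constant to $f$, surjectivity is the weakest one that guarantees (B).

**Corollary 4.1** *For a continuously differentiable monotone $f$, the following are equivalent.*

*(a) $f(V)=V$.*

*(b) For every $b\in V$, all admissible parameters and every starting point, Algorithm 3.1 applied to $f-b$ generates a bounded sequence.*

**Proof.** Theorem 4.2(ii) shows that (a) implies (b).

Assume (b), and run the algorithm on $f-b$ with $y^0=0$. By Theorem 4.2(i) and (iii), $b+y^*\in f(V)$ and $\|y^*\|\le\sqrt{2\bar\mu}\,\|e\|$. Since $b$ and $\bar\mu>0$ are arbitrary, $f(V)$ is dense in $V$.

Given $u\in V$, choose $v^j$ with $f(v^j)\to u$. A dense set lies in no half-space, so $\{v^j\}$ is bounded by Proposition 2.2, applied with all $\mu_j=0$. Any accumulation point $v$ of $\{v^j\}$ satisfies $f(v)=u$. ∎

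## 5 Counterexamples

The transformation $f\equiv e$ already refutes (B): by Theorem 4.1, the sequence $\{x^k\}$ has no accumulation point. The following examples show that infeasibility is not the only obstruction. In each of them, the parameters and the starting point are arbitrary, and $\rho$ is given by (4.2).

**Example 5.1** Let $V=\mathbb R^2$ with the componentwise product, so that $K=\mathbb R^2_+$. For $b>2\rho$, let

$$f(x):=\begin{pmatrix}x_1+x_2-b\\ x_1+x_2\end{pmatrix}.$$

This transformation is affine and monotone, and both components of $f(-1,0)$ are negative. By Theorem 4.2(i), $y^*\in[-\rho,0]^2$. Every $u\in f(V)$ satisfies $u_2-u_1=b$, so $y^*\notin f(V)$. Hence $\|x^k\|\to\infty$.

Moreover, adding the two components of $f(x^k)+\mu_kx^k\to y^*$ gives

$$f_2(x^k)=x_1^k+x_2^k\to\frac{b+y_1^*+y_2^*}{2}\ge\frac b2-\rho>0.$$

Thus the constraint violation stays bounded away from zero for large $k$, although the system is strictly feasible and $H(z^k)\to0$.

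**Example 5.2** Let $V=\mathbb R$ and $f(x):=\arctan x-b$, where $b>\rho+\pi/2$. Then $f$ is strictly monotone, and every $x$ satisfies (1.1) strictly. However, $y^*\ge-\rho>\sup f$, so $|x^k|\to\infty$.

## 6 Remarks

The argument for (B) in [6] breaks down after equation (4.4) of that paper, and again in its Case 2. In both places, the product of $\mu_k$ with an unbounded eigenvalue is taken to be unbounded. This is justified when $\inf_k\mu_k>0$, but in fact $\mu_k\to0$ in every run. Under the hypothesis $\inf_k\mu_k>0$, that part of [6] is replaced here by Lemma 4.1 and the inequality $\mu_k\|x^k\|\le\|u^k-f(0)\|$. Assertion (A) needs neither of them.

An estimate on the level sets of $\Psi$ cannot by itself yield (B), even for $f(x)=x$ on $\mathbb R$. Indeed, the points with $\mu=t^{-2}$, $y=-t$ and $x=y/(1+\mu)$ are unbounded as $t\to\infty$, while $H$ tends to zero along them. This is why Lemma 4.1 examines the Newton step itself.

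Theorem 4.2 does not decide boundedness for an individual run in which $y^*$ belongs to $f(V)$ but not to its interior. We make no claim about the local rate of convergence.
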